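# Sharp Step Sizes and Optimal Tuning for Distributed Least Squares via Cyclic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Liu's scalable distributed least-squares algorithm, in which each agent broadcasts one of $q$ portions of its estimate per iteration, in cyclic order. Convergence was known for a diagonalizable algorithm matrix, with a guaranteed range of step sizes that shrinks exponentially in $q$. We remove diagonalizability and give a closed-form step-size condition for all gains and all ranks. For fixed gains, the worst-case stability threshold has order exactly $q^{-3/4}$, and we find its leading constant when the integral gain is large enough. We also tune the algorithm so that its time constant is $O(\kappa+q\chi+q\kappa^{2/3}\chi^{1/3}\ln^{1/3}(e+\kappa/\chi))$, where $\kappa$ and $\chi$ are condition numbers of the data and the network. No tuning improves this worst-case bound by more than an absolute constant.

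## I. Introduction

Regression and estimation over networks lead to linear algebraic equations (LAEs) whose rows are held by different agents. Least-squares (LS) solutions can be computed exponentially fast when agents exchange whole vectors [2], [3], and [3] determines the critical step size of one such method.

Under a bandwidth limit, a whole vector takes many communication cycles to send. The solvers in [4], [5] transmit one portion, or one scalar, at a time, but require an exact solution. Block-wise gradient tracking [6] treats general costs and gives asymptotic convergence.

Two results are closest to ours. Liu [1] combines proportional-integral dynamics (see also [8]) and a reformulation from [9] with a cyclic schedule over $q$ portions. By [1, Theorem 2], the resulting discrete-time scalable distributed least-squares (DT-SD-LS) algorithm converges exponentially if a certain matrix is diagonalizable and the step size is small. The step-size bound in [1, Lemma 9] involves the eigenvectors of that matrix and decays exponentially in $q$. The choice of parameters giving the fastest rate is left open there. Ren et al. [7, Theorem 5] prove linear convergence of a closely related iteration for suitably chosen parameters. They assume strong convexity, which for an LAE means full column rank.

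This paper makes the following contributions, all for the unmodified DT-SD-LS algorithm.

1. We prove convergence without diagonalizability, under an explicit condition that needs only bounds on local data norms and graph degrees (Theorem 1).
2. We show that the resulting step size $q^{-3/4}$ has the right order for all fixed gains, and the right leading constant for a range of gains (Theorem 2).
3. We give a tuning with an explicit rate (Theorem 3). The dependence on conditioning improves from $q\kappa$, for agents that wait for whole vectors, to about $\kappa+q\kappa^{2/3}$.
4. We prove a matching lower bound over all tunings, including the logarithm (Theorem 4). This answers the tuning question of [1] in the worst case, up to an absolute constant.

We use the classical harmonic decomposition of periodic systems [12]. That local steps can save communication is known for randomized methods [10], and that a cyclic order can be harmful is known for coordinate descent [13]. The instability we construct resembles destabilization by circulatory forces in mechanics [14].

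Section II sets up the problem. Section III treats fixed gains, and Section IV treats tuning. The lemmas are proved in Section V, and Section VI concludes.

## II. Preliminaries

*Notations.* Norms are Euclidean or spectral. We write $M^{\mathsf H}$ for the conjugate transpose, $M^\dagger$ for the pseudo-inverse, $e_l$ for a coordinate vector, and $\mathrm i$ for the imaginary unit. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. For $w\in\mathbb C$ and $r\in\mathbb Z_q$, represented in $(-q/2,q/2]$, let
$$\varpi=e^{2\pi\mathrm i/q},\qquad w_r=w\varpi^r,\qquad s_r=w_r-1,\qquad s=s_0 .$$

*Graph theory.* There are $p\ge2$ agents on a connected undirected graph $\mathcal G$ with Laplacian $L$. Its smallest positive eigenvalue is $\lambda_2$, its largest is $\lambda$, and $\chi=\lambda/\lambda_2$. The portions $j=0,\dots,q-1$, with $q\ge2$, are the vertices of a connected undirected graph $\mathcal G_c$ with Laplacian $L_c$.

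*Problem formulation.* The agents seek a minimizer of $\|Ax-b\|$. Agent $i$ holds the rows $A_i=[A_{i0}\ \cdots\ A_{i,q-1}]$ and $b_i=\sum_jb_{ij}$. Given $\alpha,k_P,k_I>0$, the DT-SD-LS algorithm starts from $x_{ij}=0$, $y_{ij}=-b_{ij}$, $z_{ij}=0$ and iterates
$$
\begin{aligned}
x_{ij}^+&=x_{ij}-\alpha\,(A_{ij}^\top y_{ij}+k_Pd_{ij}+k_Iz_{ij}),\\
y_{ij}^+&=y_{ij}+A_{ij}(x_{ij}^+-x_{ij})-\alpha\textstyle\sum_l[L_c]_{jl}\,y_{il},\\
z_{ij}^+&=z_{ij}+\alpha d_{ij}.
\end{aligned}\tag{1}
$$
At iteration $k$, $d_{ij}=\sum_lL_{il}x_{lj}$ if $j=k\bmod q$, and $d_{ij}=0$ otherwise. We put
$$a=\alpha k_P,\quad c=\alpha^2k_I,\quad\beta=a-c,\quad P(w,g)=\frac{a(w-1)+c}{(w-1)(w-1+g)}.$$
A Hermitian matrix may be substituted for $g$.

*Error dynamics.* Hats denote stacked variables. Let $\hat A=\operatorname{diag}(A_{ij})$, $\hat L_c=L_c\otimes I$, and
$$\Theta=[\hat A\ \ -\hat L_c^{1/2}],\qquad H=\Theta^\top\Theta,\qquad G=\alpha H.$$
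As in [1], define $\hat\omega(0)=0$ and $\hat\omega^+=\hat\omega+\alpha\hat L_c^{1/2}\hat y$. Set $u=(\hat x,\hat\omega)$ and $v=(\alpha k_I\hat z,0)$, so that $\hat y=\Theta u-\hat b$. Let $\hat L$ apply $L$ to every portion of $\hat x$ and vanish on $\hat\omega$. Let $\hat L(k)$ keep only portion $k\bmod q$. Then (1) reads
$$u^+=(I-G-a\hat L(k))u-v+\alpha\Theta^\top\hat b,\qquad v^+=v+c\hat L(k)u,\tag{2}$$
with zero initial state.

Let $\Pi$ be the orthogonal projector onto $\operatorname{ran}\hat L$, let $J=I-\Pi$, and let $\mathcal K=\ker\hat L\cap\ker H$. Let $u^*$ be the minimum-norm minimizer of $\|\Theta u-\hat b\|$ over $\ker\hat L$. When all agents hold the same $x$, the minimum of $\|\Theta u-\hat b\|^2$ over $\hat\omega$ is $\|Ax-b\|^2/q$. Hence in $u^*$ all agents hold one LS solution $x^*$, which does not depend on $\alpha,k_P,k_I$.

With $v^*=-\alpha\Theta^\top(\Theta u^*-\hat b)$, the pair $(u^*,v^*)$ is an equilibrium of (2) and lies in $\mathcal S=\mathcal K^\perp\times\operatorname{ran}\hat L$. The error therefore starts in $\mathcal S$. It obeys (2) with $\hat b=0$, which leaves $\mathcal S$ invariant.

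Let $\Phi$ be the transition matrix of the error over one period, restricted to $\mathcal S$. Let $\rho$ be the $q$-th root of its spectral radius. Then $\|x_i(k)-x^*\|=O(\tilde\rho^{\,k})$ for every $\tilde\rho>\rho$.

Our results depend on the data through numbers $h,\mu>0$ such that
$$\max_{i,j}\|A_{ij}\|^2+\|L_c\|\le h,\qquad\text{every nonzero eigenvalue of }JHJ\text{ is at least }\mu.\tag{3}$$
The first condition gives $\|H\|=\|\hat A\hat A^\top+\hat L_c\|\le h$. We write $\kappa=h/\mu$. Section III does not use $\mu$.

## III. The step size for fixed gains

### A. Convergence guarantee

Let $\eta=\min\{\tfrac12,k_I/(k_Ph)\}$ and $\psi=4\eta(1-\eta)$, and define
$$\Delta=\sqrt{\frac{cq\lambda}{2(2-\alpha h-a\lambda)}},\qquad
\Xi=\frac{4\log_2q}{\pi(2-\alpha h)^2}+\frac{c\,(q^2+2)}{12(2-\alpha h)\beta q}.$$

**Theorem 1.** *Let $k_P,k_I>0$, and suppose that*
$$\beta>0,\quad\alpha h+a\lambda<2,\quad\Delta<1,\quad\Delta^2\Big(1+\frac{\Xi^2}{\psi(1-\Delta/2)^4}\Big)<1.\tag{4}$$
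*Then $\rho<1$, so every $x_i(k)$ converges exponentially to the LS solution $x^*$.*

Both $\Delta$ and $\Xi$ increase with $\alpha$, and $\Delta\to0$ as $\alpha\to0$. Thus (4) defines a nonempty interval $(0,\bar\alpha)$, and Theorem 1 contains [1, Theorem 2].

*Proof.* *Step 1: small step sizes.* In the coordinates $(u,z)$ with $z=v/\alpha$, we have $\Phi=I+\alpha qM+O(\alpha^2)$, where
$$M(u,z)=\big(-Hu-k_P\hat Lu/q-z,\ \ k_I\hat Lu/q\big).$$
Along the flow of $M$ on $\mathcal S$, the function $\|u\|^2+(q/k_I)z^\top\hat L^\dagger z$ has derivative $-2u^\top(H+k_P\hat L/q)u$. This is negative unless $u=0$, and $u\equiv0$ forces $z=0$. By LaSalle's principle, $M$ is Hurwitz on $\mathcal S$. The eigenvalues of $(\Phi-I)/\alpha$ tend to those of $qM$, so $\rho<1$ for small $\alpha$.

By continuity in $\alpha$, it remains to exclude eigenvalues of modulus one under (4).

*Step 2: a scalar relation.* Suppose there is such an eigenvalue. After conjugation it equals $w^q$, with $w=e^{2\mathrm i\phi/q}$ and $0\le\phi\le\pi/2$. Lemma 1 in Section V gives $\phi>0$ and a unit vector $f\in\operatorname{ran}\hat L$ with
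$$-\sum_rf^{\mathsf H}P(w_r,U^rGU^{-r})f=qf^{\mathsf H}\hat L^\dagger f\ge q/\lambda ,$$
where $U$ is unitary. Write $-P(w_r,g)=X_r+\mathrm iY_r$. By the spectral theorem, there are averages $\mathbb E_r$ over $g\in[0,\alpha h]$ such that
$$\sum_r\mathbb E_rX_r\ge q/\lambda,\qquad\sum_r\mathbb E_rY_r=0.\tag{5}$$
Put $t_r=\cot((\phi+r\pi)/q)$ and $N_r=g^2t_r^2+(2-g)^2$. Direct computation gives
$$X_r=\frac{(2-g)\big(2\beta+c(1+t_r^2)\big)-2\beta gt_r^2}{2N_r},\qquad
Y_r=\frac{t_r\big(4\beta+gc(1+t_r^2)\big)}{2N_r}.\tag{6}$$
With $d=2-\alpha h$ and $\vartheta_r=(2-g)^2/N_r\le1$, it follows that
$$X_r\le\frac{2\beta+c+ct_r^2\vartheta_r}{2d}.\tag{7}$$
Using $\sum_r(1+t_r^2)=q^2/\sin^2\phi$ in (5) and (7), we obtain $\sin\phi\le\Delta$. Hence $\phi/\pi\le\Delta/2$.

*Step 3: imaginary parts.* A term $Y_r$ can be negative only if $r\equiv-l$, where $1\le l\le q/2$. For these terms, $N_r\ge\max\{d^2,2dg|t_r|\}$ yields
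$$|Y_r|\le\frac{2\beta|t_r|}{d^2}+\frac{c(1+t_r^2)}{4d}.$$
Since $l\pi-\phi\ge(1-\Delta/2)l\pi$, we have
$$|t_r|\le\frac{q}{(1-\Delta/2)l\pi},\qquad 1+t_r^2\le\frac{1}{(1-\Delta/2)^2\sin^2(l\pi/q)}.$$
Moreover, $\sum_{l\le q/2}1/l\le\log_2q$ and $\sum_{l\le q/2}\sin^{-2}(l\pi/q)\le(q^2+2)/6$. So (5) gives
$$\mathbb E_0Y_0\le\frac{\beta q\,\Xi}{2(1-\Delta/2)^2}.$$

On the other hand, $c\ge\beta\eta g$ and $1-\vartheta_0=g^2t_0^2/N_0$. Thus (6) gives $Y_0\ge\frac12\beta t_0\big(\vartheta_0+\eta(1-\vartheta_0)\big)$. Let $\vartheta=\mathbb E_0\vartheta_0$. Since $(\eta+(1-\eta)\vartheta)^2\ge\psi\vartheta$,
$$t_0^2\vartheta\le\frac{q^2\Xi^2}{\psi(1-\Delta/2)^4}.\tag{8}$$

*Step 4: real parts.* Since $t_0\ge q\cot\phi\ge0$,
$$1+\sum_{r\ne0}(1+t_r^2)=\frac{q^2}{\sin^2\phi}-t_0^2\le q^2.$$
Now (5) and (7) give $2dq/\lambda\le2\beta q+cq^2+ct_0^2\vartheta$. Therefore $1\le\Delta^2(1+t_0^2\vartheta/q^2)$. Together with (8), this contradicts (4). ∎

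### B. Sharpness

Fix $\mathcal G$, $k_P$, $k_I$ and $h\ge9$. Let $\alpha_q$ be the supremum of those $\bar\alpha$ for which (1) converges whenever $\alpha<\bar\alpha$, for all data and all $\mathcal G_c$ obeying the first bound in (3).

**Theorem 2.** *With $C_*=\sqrt{48}\,\big(k_P^2/(k_I^3\lambda)\big)^{1/4}$,*
$$\psi^{1/4}C_*\le\liminf_{q\to\infty}q^{3/4}\alpha_q\le\limsup_{q\to\infty}q^{3/4}\alpha_q\le C_*.$$
*In particular, $\alpha_q\sim C_*q^{-3/4}$ if $2k_I\ge k_Ph$. For every $C>C_*$ and all large $q$, there are admissible data for which the iterates with $\alpha=Cq^{-3/4}$ are unbounded.*

Both of our negative results use one family of LAEs. Identify $\mathbb R^2$ with $\mathbb C$, so that transposes become adjoints. Let $\mathcal G_c$ be circulant, and let $\lambda^c_r$ be the eigenvalue of $L_c$ on $(\varpi^{rj})_j$. Let $\nu$ be a real eigenvector of $L$ with eigenvalue $\lambda'>0$. Choose $\sigma\in\mathbb R^{\mathbb Z_q}$ and $\epsilon\in[0,1)$, where $\epsilon>0$ is allowed only if all $\nu_i=\pm1$. Define $A_{ij}:\mathbb C^2\to\mathbb C^q$ by
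$$A_{ij}(x',x'')=\big(\sqrt{1-\epsilon}\,x'+\sqrt\epsilon\,\nu_ix''\big)\,(\sigma_l\varpi^{lj})_{l\in\mathbb Z_q}.\tag{9}$$
Each portion has four real entries, and $\|A_{ij}\|=\|\sigma\|$. By Lemma 3, lower bounds on $\rho$ come from zeros of
$$D(w)=1+\frac{\lambda'}q\sum_r\frac{as_r+c}{s_r^2}\Big(\epsilon+\frac{1-\epsilon}{1+m_r}\Big),\qquad
m_r=\sum_l\frac{\alpha\sigma_l^2}{s_r+\alpha\lambda^c_{l-r}}.\tag{10}$$

*Proof of Theorem 2.* Let $\alpha=Cq^{-3/4}$. As $q\to\infty$, the first three conditions in (4) hold, and the left side of the last tends to $(C/C_*)^4/\psi$. This proves the lower bound.

Now let $C>C_*$, and fix an integer $N$. In $\mathcal G_c$, join $j$ to $j\pm1$ and $j\pm\lfloor q/\ln q\rfloor$. Then $\|L_c\|\le8$, and $\lambda_r^c\ge1/\ln^2q$ for each fixed $r\ne0$ and large $q$. In (9), take $\lambda'=\lambda$, $\epsilon=0$, and
$$\alpha\sigma_{-l}^2=2\pi l/q\quad(1\le l\le N),$$
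with the other entries of $\sigma$ zero. Since $\|\sigma\|\to0$, these data are admissible for large $q$.

Let $m_*$ be the value of $m_0$ at $w=1$. It is positive and tends to zero. For $z$ in a compact subset of $\mathbb C$, set
$$w=e^{\mathrm i\varphi},\qquad\varphi=\sqrt{\frac{c\lambda}{q(1+m_*)}}\;(1+zq^{-1/2}).$$
The estimates below are uniform in $z$. We have $\varphi=O(q^{-5/4})$, so $m_0-m_*=O(q^{-3/4}\ln^4q)$. Also $a\varphi/c=(k_P\sqrt{\lambda/k_I}+o(1))q^{-1/2}$. The term $r=0$ in (10) therefore contributes
$$-1+q^{-1/2}\big(2z-\mathrm ik_P\sqrt{\lambda/k_I}+o(1)\big).$$

For fixed $r\neq0$, we have $qs_r\to2\pi\mathrm ir$. Moreover, $m_r\to\mathrm i$ if $-N\le r\le-1$, and $m_r\to0$ otherwise. Lemma 2 gives $|s_r|\ge|r|/q$, and also $|m_r|\le1/2$ for $|r|\ge8\pi N^2$.

The terms with $r\ne0$ that contain $a$ thus sum to $O(a\ln q)=o(q^{-1/2})$. By dominated convergence, those containing $c$ sum to $\lambda cq(\Sigma_N+o(1))$, where $\Sigma_N$ is a constant with
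$$\operatorname{Im}\Sigma_N=\operatorname{Im}\sum_{l=1}^N\frac{-1}{4\pi^2l^2(1+\mathrm i)}=\sum_{l=1}^N\frac1{8\pi^2l^2}\ \xrightarrow[N\to\infty]{}\ \frac1{48}.$$

Consequently, $q^{1/2}D$ converges locally uniformly to $2z-\mathrm ik_P\sqrt{\lambda/k_I}+\lambda k_IC^2\Sigma_N$. The zero of this limit satisfies
$$2\operatorname{Im}z=k_P\sqrt{\lambda/k_I}\,\big(1-48(C/C_*)^2\operatorname{Im}\Sigma_N\big),$$
which is negative for large $N$. By Hurwitz's theorem, for large $q$ the function $D$ has a zero with $\operatorname{Im}\varphi<0$, that is, with $|w|>1$. Lemma 3 completes the proof. ∎

## IV. Optimal selection of the tunable parameters

We now let all three parameters depend on $q,h,\mu$ and $\mathcal G$. Define
$$\kappa'=\kappa/\chi,\qquad\Lambda_0=\ln(e+\kappa'),\qquad T_*=\kappa+q\chi+q\kappa^{2/3}\chi^{1/3}\Lambda_0^{1/3}.$$

### A. Convergence guarantee

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\Gamma\in[1,q]$ and $\Lambda=1+\ln\Gamma$, and choose*
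$$\alpha=\frac{\varepsilon_0\Gamma}{qh},\qquad\alpha k_P=\frac{\varepsilon_0}{\lambda\Gamma\Lambda^2},\qquad\alpha^2k_I=\frac{\varepsilon_0^2}{q\lambda\Gamma\Lambda}.$$
*Then, for all graphs and data satisfying (3),*
$$\rho\le1-\delta,\qquad\delta=\frac{\varepsilon_0^2}q\min\Big\{\frac\Gamma\kappa,\ \frac1{\chi\Gamma^2\Lambda}\Big\}.$$
*If $\Gamma$ is the point of $[1,q]$ nearest to $(\kappa'/\Lambda_0)^{1/3}$, then $1/(1-\rho)\lesssim T_*$.*

The proof reduces each slowly decaying mode to a scalar quadratic equation with a small complex perturbation.

*Proof.* We take $\varepsilon_0$ small enough for the finitely many absolute requirements below. Put $\bar g=\alpha h$, $\theta=c/a$ and $\delta_1=c\lambda_2/(q\bar g)$. Then
$$\delta=\varepsilon_0\min\{\alpha\mu,\delta_1\},\qquad\delta_1\le a\lambda_2/q\le a\lambda/q\le\theta\le\bar g\le\varepsilon_0.$$

Suppose that $w^q$ is an eigenvalue of $\Phi$, with $|w|\ge1-\delta$ and $|\arg w|\le\pi/q$. Lemmas 1 and 2 give $s\ne0$ and vectors $u_0\in\mathcal K^\perp$, $f\in\operatorname{ran}\hat L$, not both zero, with
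$$(s+G)u_0=-a(1+\theta/s)f,\qquad\Pi u_0=q\hat L^\dagger f+\Pi Tf,\tag{11}$$
where $\|T\|\le R:=3C_0aq\Lambda$. Our parameters satisfy
$$R\le\frac q{2\lambda},\qquad R\sqrt{\frac{\lambda\bar g}{aq}}=3C_0\varepsilon_0.\tag{12}$$

*Step 1: the quadratic equation.* Let $\ell=aqf^{\mathsf H}\hat L^\dagger f$ and $\ell'=au_0^{\mathsf H}f$. Then $\|f\|^2\le\lambda\ell/(aq)$, and (11) gives
$$|\ell'-\ell|\le aR\|f\|^2\le\ell/2.$$
In particular, $u_0=0$ would force $f=0$, so we may normalize $\|u_0\|=1$. From $\ell/2\le a\|f\|$ we get $\ell\le4a\lambda/q\le4\bar g$. With $\gamma=u_0^{\mathsf H}Gu_0\in[0,\bar g]$, (11) yields
$$s^2+(\gamma+\ell')s+\theta\ell'=0.\tag{13}$$
Hence $|s|\le|\gamma+\ell'|+\sqrt{\theta|\ell'|}\le5\sqrt{\bar g(\gamma+\ell)}$, and so $\|(s+G)u_0\|\le6\sqrt{\bar g(\gamma+\ell)}$. By (11) and (12),
$$|1+\theta/s|\,|\ell'-\ell|\le R\|f\|\,\|(s+G)u_0\|\le18C_0\varepsilon_0(\gamma+\ell).$$
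Divide (13) by $s$ and take real parts to obtain
$$\gamma+\ell+(1+\theta\ell/|s|^2)\operatorname{Re}s\le18C_0\varepsilon_0(\gamma+\ell).$$
The assumption $|w|\ge1-\delta$ gives $\operatorname{Re}s\ge-\delta-|s|^2/2$. Also $|s|^2+\theta\ell\le26\varepsilon_0(\gamma+\ell)$. Therefore
$$\gamma+\ell\le2\delta\,(1+\theta\ell/|s|^2).\tag{14}$$

*Step 2: the consensus component.* Put $\bar u=Ju_0$, $\bar\gamma=\bar u^{\mathsf H}G\bar u$ and $d=\bar g\|\Pi u_0\|^2$. By (11) and (12), $\|\Pi u_0\|\le\frac32\|q\hat L^\dagger f\|$. Thus
$$\|\Pi u_0\|^2\le\frac{3q\ell}{a\lambda_2},\qquad d\le\frac{3\theta\ell}{\delta_1}.\tag{15}$$
From (3), the triangle inequality, and $Jf=0$, respectively,
$$\bar\gamma\ge\alpha\mu\|\bar u\|^2,\qquad\sqrt{\bar\gamma}\le\sqrt\gamma+\sqrt d,\qquad s\|\bar u\|^2=-\bar u^{\mathsf H}Gu_0.\tag{16}$$

*Step 3: the case $|s|^2\ge\theta\ell/4$.* By (14), $\gamma+\ell\le10\delta$. Then (15) gives $\|\Pi u_0\|^2\le30\varepsilon_0\le1/2$, so $\bar\gamma\ge\alpha\mu/2\ge4\gamma$. By (15) and (16), $0<\bar\gamma\le4d\le12\theta\ell/\delta_1$, and in particular $\ell>0$. The last identity in (16) and the Cauchy–Schwarz inequality now give
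$$\theta\ell/4\le|s|^2\le4\bar\gamma\gamma\le480\varepsilon_0\theta\ell,$$
a contradiction.

*Step 4: the case $|s|^2<\theta\ell/4$.* Equations (13) and (14) give
$$\theta\ell\le6|s|(\gamma+\ell),\qquad|s|^2(\gamma+\ell)\le\tfrac52\delta\theta\ell.$$
Hence $|s|\le15\delta$ and $\theta\ell\le90\delta(\gamma+\ell)$. As $\delta\le\varepsilon_0\theta$, we get $\theta\ell\le180\delta\gamma$. Then (15) gives $d\le540\varepsilon_0\gamma\le\gamma/4$.

It follows that $\|\bar u\|^2\ge3/4$, and (16) gives $\gamma\ge\alpha\mu/3$. However,
$$\gamma=\bar u^{\mathsf H}Gu_0+(\Pi u_0)^{\mathsf H}Gu_0\le|s|+\sqrt{d\gamma}\le15\delta+\gamma/2.$$
So $\alpha\mu\le90\delta\le90\varepsilon_0\alpha\mu$, again a contradiction. This proves $\rho\le1-\delta$.

Finally, let $\Gamma_0=(\kappa'/\Lambda_0)^{1/3}$. If $\Gamma_0<1$, then $\kappa\lesssim\chi$, and $\Gamma=1$ gives $1/\delta\lesssim q\chi$. Otherwise $\Gamma=\min\{q,\Gamma_0\}$ and $\Lambda\lesssim\Lambda_0$. Then $1/\delta\lesssim\kappa+q\kappa/\Gamma_0+q\chi\Gamma_0^2\Lambda_0\lesssim T_*$. ∎

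### B. Sharpness

**Theorem 4.** *There is an absolute constant $C_1$ with the following property. Let $\mathcal G$ be regular and bipartite, for example an even ring. Let $\mathcal G_c$ be complete, $h=10q$ and $\kappa\ge10$. For every $\alpha,k_P,k_I>0$, some data satisfying (3) have $\rho\ge1-C_1/T_*$.*

*Proof.* Otherwise there is a sequence of choices of $q,\kappa,\mathcal G,\alpha,k_P,k_I$ and numbers $\delta>0$ such that $\rho\le1-\delta$ for all admissible data, while $\delta T_*\to\infty$. All limits refer to this sequence. Put
$$\mathsf a=a\lambda,\qquad\mathsf c=cq\lambda,\qquad\Gamma=\alpha q^2.$$
We call the data (9) *flat* if $\epsilon=0$ and $\sigma=\sigma_0e_0$. By Lemma 4, flat data are admissible when $\sigma_0=0$ or $\mu\le\sigma_0^2\le9q$.

*Step 1: elementary constraints.* For flat data with $\sigma_0\neq0$, the vector with all $x_{ij}=(1,0)$ and $\hat\omega=0$ lies in $\ker\hat L$ and is an eigenvector of $H$ with eigenvalue $\sigma_0^2$. Hence $|1-\alpha\sigma_0^2|\le1-\delta$. Taking $\sigma_0^2=\mu$ and $\sigma_0^2=9q$ gives $\alpha\mu\ge\delta$ and $\alpha q<2/9$. In particular, $\kappa\delta\lesssim1$.

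For $\sigma=0$, each positive eigenvalue $\lambda'$ of $L$ contributes to $\Phi$ the block
$$\begin{bmatrix}1-(\beta+qc)\lambda'&-q\\c\lambda'&1\end{bmatrix},$$
whose determinant is $1-\beta\lambda'$. Stability requires $\beta>0$ and $\lambda(2\beta+qc)<4$. Thus $\mathsf a<2$ and $\mathsf c<4$. Also $(1-\delta)^{2q}\ge1-2/\chi$, so $q\chi\delta\le2$ when $\chi\ge4$. When $\chi<4$, we have $\kappa'>1$ and the last term of $T_*$ dominates $q\chi$.

It follows that
$$K:=q\chi\delta\,\kappa'^{2/3}\Lambda_0^{1/3}\to\infty,$$
and that $\kappa'\ge1$ eventually. From $\alpha\mu\ge\delta$,
$$10\Gamma\ge q\kappa\delta=K(\kappa'/\Lambda_0)^{1/3}\to\infty.\tag{17}$$
Note also that $q\ge\Gamma$. Put $\Lambda=\ln\Gamma$ and $\tau=\mathsf a\Lambda+\mathsf c$.

*Step 2: normalization.* From now on $\|\sigma\|^2=q$. Write $w=e^{\xi/q}$, $S_r=qs_r$ and $\gamma_r=\alpha q\sigma_r^2$, so that $\sum_r\gamma_r=\Gamma$. Then
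$$m_r=\frac{\gamma_r}{S_r}+\frac{\Gamma-\gamma_r}{S_r+\Gamma}.$$
Define
$$Q_r=\frac{\mathsf aS_r+\mathsf c}{S_r^2},\qquad Z(\xi)=\sum_{r\ne0}\frac{Q_r}{1+m_r}.$$
By Lemma 2 and identity (21) below, $Z$ and $\sum_{r\ne0}Q_r$ are holomorphic and $O(\tau)$ on $|\xi|\le1/4$. Cauchy's estimate gives $Z(\xi)=Z(0)+O(\tau|\xi|)$ on $|\xi|\le1/8$.

For flat data, $Z(0)$ is the real number
$$Z_0=\frac\lambda{2q}\sum_{r\ne0}\big(P(\varpi^r,0)+P(\varpi^r,g)\big),\qquad g=2\alpha q.$$
By (6), the first terms sum to $-\beta(q-1)/2-c(q^2-1)/12$, which exceeds $-q/\lambda$. For the second terms, use $P(w,g)=\frac{c/g}{s}+\frac{a-c/g}{s+g}$ together with
$$\sum_{r\ne0}\frac1{\varpi^r-1}=-\frac{q-1}2,\qquad\sum_{r\ne0}\frac1{\varpi^r-1+g}=\frac{q(1-g)^{q-1}}{1-(1-g)^q}-\frac1g=O(1/g).$$
They contribute $O(1/\Gamma)$ to $Z_0$. Thus $Z_0\ge-\frac12-o(1)$.

*Step 3: a slow mode.* For flat data and $\lambda'=\lambda_2$,
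$$D=1+\frac1\chi\Big(\frac{\mathsf aS_0+\mathsf c}{S_0(S_0+\Gamma)}+Z(\xi)\Big).$$
This is real for real $\xi$ and tends to $-\infty$ as $\xi\uparrow0$. At $\xi=-4\mathsf c/(\chi\Gamma)$ it is at least $\frac14-o(1)$. There is a zero in between, so Lemma 3 gives $q\delta\le4\mathsf c/(\chi\Gamma)$. Equivalently,
$$4\mathsf c/\Gamma\ge K\kappa'^{-2/3}\Lambda_0^{-1/3}.\tag{18}$$
Since $\mathsf c<4$, (17) and (18) imply $\Lambda\asymp\Lambda_0$. They then give
$$\mathsf c\Gamma\Lambda\gtrsim K^3\to\infty,\qquad\frac{\kappa\mathsf c}{\Gamma\Lambda^3}\gtrsim K\kappa'^{1/3}\Lambda_0^{-10/3}\to\infty.\tag{19}$$

*Step 4: choice of destabilizing data.* Take $\lambda'=\lambda$, with $\nu_i=\pm1$ on the two sides of $\mathcal G$. Let $N=\lfloor\Gamma^{1/5}\rfloor$ and $\mathcal R=\{-1\}\cup\{N,\dots,N^2\}$. Set $\gamma_r=4\pi|r|$ for $r\in\mathcal R$, and $\gamma_r=0$ for the other $r\ne0$. The remaining weight is $\gamma_0=(1-o(1))\Gamma$.

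Compared with flat data, only the terms $r\in\mathcal R$ of $Z(0)$ change. Uniformly for these terms, $S_r=2\pi\mathrm ir(1+o(1))$, and $1/(1+m_r)$ changes from $\frac12+o(1)$ to $\frac14(1+\mathrm i\operatorname{sgn}r)+o(1)$. Hence $D_0:=1+Z(0)$ satisfies
$$\operatorname{Im}D_0=\sum_{r\in\mathcal R}\Big(\frac{\mathsf a}{8\pi r}-\frac{\mathsf c\operatorname{sgn}r}{16\pi^2r^2}\Big)+o(\tau)=\frac{\mathsf a\Lambda}{40\pi}+\frac{\mathsf c}{16\pi^2}+o(\tau)\asymp\tau.$$
As $|D_0-1|\lesssim\tau$, we also have $|D_0|\asymp1+\tau\lesssim\Lambda$. Choose
$$t=\max\{(\mathsf c\Gamma\Lambda)^{-1/2},\Lambda^{-2}\},\qquad\epsilon=t^2\mathsf c\Lambda^2/|D_0|.$$
Then $t\to0$, $\epsilon\to0$ and $\epsilon\gtrsim\mathsf c\Lambda^{-3}$. By Lemma 4, the nonzero eigenvalues of $JHJ$ are at least $2\pi\epsilon q/\Gamma$. By (19), this eventually exceeds $\mu=10q/\kappa$, so the data are admissible.

*Step 5: instability.* Let $\xi_*$ be the root of $D_0+\epsilon\mathsf c/\xi^2$ with positive real part. Then $|\xi_*|=t\mathsf c\Lambda/|D_0|\to0$. For small $\xi$,
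$$Q_0=\frac{\mathsf c}{\xi^2}+O\Big(\frac{\mathsf a}{|\xi|}\Big),\qquad|1+m_0|\asymp\frac\Gamma{|\xi|},$$
where we used $\mathsf c/q\le\mathsf a$. On $|\xi-\xi_*|\le|\xi_*|/4$, formula (10) therefore gives
$$\Big|D-D_0-\frac{\epsilon\mathsf c}{\xi^2}\Big|\lesssim\frac{\epsilon\mathsf a}{|\xi_*|}+\frac{\mathsf c}{\Gamma|\xi_*|}+\tau\Big(\epsilon+\frac1\Gamma+|\xi_*|\Big)=o(\tau).\tag{20}$$
Indeed, the first term equals $t\mathsf a\Lambda\le t\tau$. The second equals $\mathsf c|D_0|/(t\mathsf c\Gamma\Lambda)$, whose numerator is $O(\tau)$ and whose denominator diverges by (19).

Let $\varsigma=\operatorname{Im}D_0/(4|D_0|)\le1/4$. Since $|\operatorname{Im}\xi_*^2|=4\varsigma|\xi_*|^2$, we have $\operatorname{Re}\xi_*\ge2\varsigma|\xi_*|$. The disc $|\xi-\xi_*|\le\varsigma|\xi_*|$ thus lies in the open right half-plane. On its boundary,
$$\Big|D_0+\frac{\epsilon\mathsf c}{\xi^2}\Big|\ge|D_0|\frac{\varsigma(2-\varsigma)}{(1+\varsigma)^2}\ge\frac{\operatorname{Im}D_0}4\asymp\tau.$$
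By (20) and Rouché's theorem, $D$ vanishes in this disc. Lemma 3 gives $\rho>1$, a contradiction. ∎

**Remark 1 (Comparison with unscheduled and accelerated algorithms).** Suppose the agents wait $q$ cycles for whole vectors and then take one unscheduled step. The flat data in Step 1 force a time constant of $\Omega(q\kappa)$ cycles. For $\kappa\ge\chi$, scheduling therefore gains a factor of order at least $\min\{q,(\kappa'/\Lambda_0)^{1/3}\}$.

Theorem 4 concerns algorithm (1) only. For strongly convex local costs, the accelerated dual method of [11] has a time constant of $O(\sqrt{\kappa\chi})$ whole-vector rounds, with $\kappa$ the local condition number. We make no claim of optimality among all algorithms.

**Remark 2 (Comparison with directly compressed primal-dual algorithms).** Theorems 1 and 3 use only the form (2), the bound $0\preceq H\preceq hI$, and the definition of $\mu$. They remain true if $y_{ij}$ in (1) is replaced by the local residual $A_ix_i-b_i$. In that case $\Theta=\operatorname{diag}(A_i)$, $h=\max_i\|A_i\|^2$, $\mu$ is the least positive eigenvalue of $A^\top A/p$, and $x^*=A^\dagger b$. With scalar portions, this is Algorithm 1 of [7] with the cyclic coordinate compressor. For LS problems, its convergence thus needs no rank assumption.

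## V. Technical results

### A. Harmonics of the cyclic schedule

Let $U$ multiply portion $j$ of $\hat x$ by $\varpi^j$ and fix $\hat\omega$. It is unitary and commutes with $\hat L$. All spaces in this subsection are complexified.

**Lemma 1.** *Let $w^q\ne0$ be an eigenvalue of $\Phi$, and suppose that $s_r(s_r+G)$ is invertible for every $r\ne0$. Put $T=\sum_{r\ne0}P(w_r,U^rGU^{-r})$. Then $s\ne0$, and there are $u_0\in\mathcal K^\perp$ and $f\in\operatorname{ran}\hat L$, not both zero, with*
$$(s+G)u_0=-(a+c/s)f,\qquad qf=\hat L(u_0-Tf).$$

*Proof.* An eigenvector generates a nonzero error trajectory that is $w^k$ times a $q$-periodic sequence. Write it as $\sum_r(u_r,v_r)w_r^k$, with $(u_r,v_r)\in\mathcal S$. Since $\hat L(k)=\frac1q\hat L\sum_r\varpi^{rk}U^{-r}$,
$$\hat L(k)u(k)=\sum_rw_r^kU^{-r}f,\qquad f:=\frac1q\hat L\sum_rU^ru_r.$$
Comparing coefficients gives
$$(s_r+G)u_r=-aU^{-r}f-v_r,\qquad s_rv_r=cU^{-r}f.$$
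For $r\ne0$, these determine $(u_r,v_r)$ linearly from $f$, and we obtain $qf=\hat L(u_0-Tf)$.

If $s=0$, then $f=0$, $\hat Lu_0=0$ and $Gu_0=-v_0\in\operatorname{ran}\hat L$. Hence $u_0^{\mathsf H}Gu_0=0$, so $u_0\in\mathcal K\cap\mathcal K^\perp$ and the trajectory vanishes. Thus $s\ne0$ and $v_0=cf/s$. The trajectory would also vanish if $u_0=f=0$. ∎

**Lemma 2.** *Let $|w|\ge1-1/(4q)$, $|\arg w|\le\pi/q$ and $0\le g\le\bar g\le1/2$. For $r\ne0$,*
$$|s_r|\ge|r|/q,\qquad|s_r+g|\ge\tfrac12\max\{|s_r|,g\}.$$
*There is an absolute constant $C_0$ such that any Hermitian matrices $G_r$ with spectra in $[0,\bar g]$ satisfy*
$$\Big\|\sum_{r\ne0}P(w_r,G_r)\Big\|\le C_0\big(aq\ln(e+q\bar g)+cq^2\big).$$

*Proof.* The angular distance from $w_r$ to $1$ is at least $\pi|r|/q$. Hence $|s_r|\ge2\sqrt{|w|}\,|r|/q\ge|r|/q$. Next,
$$|s_r+g|^2=(1-g)|s_r|^2+g(g+|w|^2-1)\ge\frac{|s_r|^2+g^2}2-\frac1{8q^2},$$
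which gives the second bound. Therefore
$$\Big|P(w_r,g)-\frac a{s_r}\Big|=\frac{|c-ag|}{|s_r|\,|s_r+g|}\le\frac{2cq^2}{r^2}+\frac{2aq}{|r|}\min\Big\{1,\frac{q\bar g}{|r|}\Big\}.$$
These bounds pass to the matrices $G_r$, and their sum has the stated order.

Finally, write $w=e^{\xi/q}$ with $|\operatorname{Im}\xi|\le\pi$. Then
$$\sum_{r\ne0}\frac1{s_r}=\frac q{e^\xi-1}-\frac1{e^{\xi/q}-1}=O(q),$$
because $(e^\xi-1)^{-1}-\xi^{-1}$ is bounded on that strip. ∎

### B. Properties of the circulant examples

Define $\Theta_r=\big[\sigma\ \ -\operatorname{diag}\big((\lambda^c_{l-r})^{1/2}\big)_l\big]$. Taking a Schur complement gives
$$\big[(s_r+\alpha\Theta_r^\top\Theta_r)^{-1}\big]_{11}=\frac1{s_r(1+m_r)}.\tag{21}$$

**Lemma 3.** *For the data (9), suppose that $D(w)=0$ at some $w\ne0$, and that $m_l$ is finite there for some $l$ with $\sigma_l\ne0$. Then $\rho\ge|w|$. If $|w|>1$, the iterates of (1) with $b_{ij}=\nu_ie_l$ are unbounded.*

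The finiteness assumption holds when $|w|>1$ and $\alpha\|L_c\|\le2$. It also holds for flat data when $w\ne1$.

*Proof.* Take $b_{ij}=\nu_ie_l$. Call *mode $r$* the space of vectors with
$$x_{ij}=\varpi^{-rj}(\nu_iX_r,X_r''),\qquad\hat\omega_{ij}=\nu_i\big(\varpi^{(l'-r)j}\Omega_{r,l'}\big)_{l'}.$$
On this space, $G$ acts as $\alpha\Theta_r^\top\Theta_r$ on $(\sqrt{1-\epsilon}X_r+\sqrt\epsilon X_r'',\Omega_r)$ and annihilates the orthogonal combination of $X_r,X_r''$. The forcing $\alpha\Theta^\top\hat b$ lies in mode $l$, with $(X_l,X_l'')=\alpha\sigma_l(\sqrt{1-\epsilon},\sqrt\epsilon)$ and $\Omega_l=0$. The sum of the modes is invariant under every $\hat L(k)$, so it contains the solution of (2).

Let $X(k)=\sum_r\varpi^{-rk}X_r(k)$. This is the coefficient of $\nu$ in the first coordinate of the portion broadcast at time $k$. In mode $r$, the vector $\hat L(k)u(k)$ has first coordinate $\frac{\lambda'}q\varpi^{rk}X(k)$ and no other.

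Take transforms $\tilde X(w)=\sum_{k\ge0}X(k)w^{-k}$, first for large $|w|$. From (2) and (21),
$$\tilde X_r(w_r)=-\frac{\lambda'}q\,\frac{as_r+c}{s_r^2}\Big(\epsilon+\frac{1-\epsilon}{1+m_r}\Big)\tilde X(w)+\mathbf 1_{r=l}\,\frac{\alpha\sigma_l\sqrt{1-\epsilon}\,w_l}{s_l^2(1+m_l)}.$$
Since $\tilde X(w)=\sum_r\tilde X_r(w_r)$, summation gives
$$D(w)\tilde X(w)=\frac{\alpha\sigma_l\sqrt{1-\epsilon}\,w_l}{s_l^2(1+m_l)}.$$
This identity extends meromorphically to $|w|>\limsup_k|X(k)|^{1/k}$. Its right side does not vanish at the given zero of $D$, so that zero satisfies $|w|\le\limsup_k|X(k)|^{1/k}$.

Since $\nu$ is orthogonal to consensus, $|X(k)|$ is bounded by a constant times the error. Both claims follow. ∎

**Lemma 4.** *Let $\mathcal G_c$ be complete. For flat data, every nonzero eigenvalue of $JHJ$ equals $\sigma_0^2$ or is at least $q$. For the data (9) with $\|\sigma\|^2=q$ and $0<\epsilon\le1/2$, every nonzero eigenvalue is at least $\frac\epsilon2\min\{\sigma_r^2:\sigma_r\ne0\}$.*

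*Proof.* The nonzero eigenvalues are those of $\Theta J\Theta^\top$. Decompose over the agents along $\mathbf 1$, $\nu$ and their orthogonal complement, and over the portions into the vectors $(\varpi^{(l-r)j}Y_l)_{j,l}$. This yields the blocks
$$\epsilon'\sigma\sigma^\top+q(I-e_re_r^\top),\qquad\epsilon'\in\{1-\epsilon,\epsilon,0\}.$$
If $\epsilon'\sigma_r=0$, the nonzero eigenvalues of the block are at least $q$. Otherwise, on a plane containing $e_r$ and $\sigma$, the block has trace $q+\epsilon'\|\sigma\|^2$ and determinant $q\epsilon'\sigma_r^2$. On the orthogonal complement it equals $qI$.

For flat data, the two eigenvalues on this plane are $\sigma_0^2$ and $q$. In the second case, the smaller one is at least the determinant divided by the trace, hence at least $\epsilon\sigma_r^2/2$. ∎

## VI. Conclusion

The DT-SD-LS algorithm converges without any diagonalizability assumption. For fixed gains, its worst-case stable step size has order $q^{-3/4}$. With the best tuning, its worst-case time constant has order $T_*$.

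Some questions remain. The leading constant in Theorem 2 is known only within the factor $\psi^{1/4}$ when $2k_I<k_Ph$. Our rates are asymptotic and do not bound the transient. The negative results use specific portion graphs and the cyclic order, so other graphs or schedules may behave better.
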